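\documentclass[10pt,nofootinbib,onecolumn,amsfonts,amssymb,amsmath,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\let\Re\relax\DeclareMathOperator{\Re}{Re}
\let\Im\relax\DeclareMathOperator{\Im}{Im}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\veps}{\varepsilon}

\begin{document}
\title{Exact Conversion Rates for Heterogeneous Noisy Clients\\ in a Quantum Federation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The clients of a quantum federation hold copies of different noisy states that depend on a common unknown parameter, and they are usually connected by classical links.
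We determine exactly what such a federation can turn its states into.
For any number of nodes and any smooth, jointly identifiable families of constant rank, a conversion with vanishing error is possible if and only if one single-copy matrix inequality holds at each node, after transfers of classical Fisher information that sum to zero.
The inequality compares one-parameter families of quantum Fisher matrices, whose first two Taylor coefficients give the Bures metric and the mean Uhlmann curvature.
Two rounds of communication with the server achieve everything that separable operations can.
We then prove a dichotomy for quantum communication.
For full-rank inputs, no fixed number of transmitted qubits improves any rate, whereas any number that diverges with the sample size, however slowly, gives the rates of a single laboratory holding all the states.
As consequences we obtain the achievable-precision region, a criterion for reversibility, and a closed formula for depolarized clients.
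\end{abstract}

\maketitle

\section{Introduction}
Federated learning lets several data owners build a common model while their data stay in place~\cite{McMahan17}.
In its quantum version~\cite{Chen21}, each client works with states produced by its own noisy hardware, and the links to the server are usually classical.
Any design must therefore decide how much the states of one client are worth compared with those of another, and how much of that worth can cross a classical link.

Emori, Uchihara, and Tokunaga~\cite{Emori26} proposed to decide this with the mixed-state quantum geometric tensor.
They assign to each client a precision matrix built from its Bures metric and its mean Uhlmann curvature, and they add the precisions at the server.
Their rule is optimal among linear aggregations of messages with given covariances.
This leaves open what the best of all protocols can do, and whether the geometry of the clients determines it.

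We study the question in a form that does not depend on a loss function.
Each node holds many copies of a state that depends on an unknown parameter $\theta$, and it must end with many copies of another state with the same $\theta$.
Estimation is the case of a classical target at the server.
Pooling quantum data, purifying it, and replacing the states of one device by those of another are also special cases.

For a single laboratory the problem was solved recently when the states form orbits of a compact Lie group.
The quantum geometric tensor determines the rate for pure states~\cite{YMST26}, and Yamaguchi and Tajima~\cite{YT26} showed that a one-parameter family $F(t)$ of quantum Fisher matrices determines it for mixed states.
The same family describes the Holevo bound~\cite{Yamagata21,YT26,Niu26}.
Less is known when the states are distributed.
Estimation by local measurements has been studied through the classical Fisher information~\cite{Gill00,Matsumoto10}.
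Kazi and Marvian~\cite{Kazi26} found the measure-and-prepare rate for depolarized qubits, which is the case of one sender with no target and one receiver with no input.
Yang \emph{et al.}~\cite{Yang18} showed that $M$ copies of a noncommuting family can be stored in a memory of size $O(\log M)$ whose quantum share can be small and cannot be zero.
To our knowledge, no characterization is known when several nodes hold quantum inputs and must keep quantum outputs.

We give that characterization.
Let $F_k(t)$ and $F'_k(t)$ be the Fisher families of the input and the target of node $k$.
The conversion is possible with classical communication if and only if, at each $\theta$, there are real symmetric matrices $T_k$ with
\begin{equation}
\sum_k T_k=0,\qquad F_k(t)+T_k\ \ge\ F'_k(t)\quad\text{for all $k$ and all $t\in(-1,1)$}.
\label{eq:balance}
\end{equation}
The matrix $T_k$ is the net classical Fisher information that node $k$ receives.
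It does not depend on $t$, so the part of the geometry that varies with $t$, including the mean Uhlmann curvature, cannot be transferred.

\paragraph{Contributions.}
(i) We construct a two-round protocol that achieves every conversion satisfying \eqref{eq:balance}.
(ii) We prove that \eqref{eq:balance} is necessary for all separable operations, and hence for any number of rounds (Theorem~\ref{thm:main}).
No symmetry and no condition on spectral multiplicities is assumed.
(iii) We prove that for full-rank inputs \eqref{eq:balance} remains necessary when any fixed number of qubits may be transmitted, and that any diverging number reduces it to $\sum_kF_k(t)\ge\sum_kF'_k(t)$ (Theorem~\ref{thm:qubits}).
The first statement uses a different method, which applies Wronskians and Kiselman's minimum principle to a single Kraus operator.
(iv) We derive the achievable-precision region, the reversible conversions, and the rates for globally depolarized clients.

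\section{Preliminaries}

\subsection{Federated conversion}
The parameter ranges over a compact set $\Theta\subset\R^d$ that is the closure of its interior.
A \emph{family} is a smooth map $\theta\mapsto\rho(\theta)$ from a neighbourhood of $\Theta$ to density matrices of a fixed rank on a finite-dimensional space.
A \emph{supply} $\sfS$ is a finite, possibly empty, list of families $\rho_j$ with rates $a_j>0$.
At sample size $M$ it is in the state
\begin{equation}
\sfS^M(\theta)=\bigotimes_j\rho_j(\theta)^{\otimes\lfloor a_jM\rfloor}.
\end{equation}

The nodes are the server $k=0$ and the clients $k=1,\dots,K$.
Node $k$ has an input supply $\sfS_k$ and a target supply $\sfS'_k$, and it may act collectively on everything it holds.
The conversion is \emph{achievable} in a class of protocols if, for every $\delta>0$, the class contains channels $\mathcal E_M$, independent of $\theta$, such that
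\begin{equation}
\lim_{M\to\infty}\ \sup_{\theta\in\Theta}\Big\|\mathcal E_M\Big(\bigotimes_k\sfS_k^{(1+\delta)M}(\theta)\Big)-\bigotimes_k\sfS_k'^{\,M}(\theta)\Big\|_1=0 .
\label{eq:achievable}
\end{equation}

In one \emph{round}, every client sends a classical message to the server and receives a classical reply.
A channel has \emph{tensor rank} at most $r$ if it has a Kraus decomposition in which every operator is a sum of at most $r$ tensor products over the nodes.
Channels of tensor rank one are called \emph{separable}, and they include all protocols with classical communication.
Sending a qubit is the operator $\sum_{i=0}^1\ket{i}_{\rm receiver}\bra{i}_{\rm sender}$.
A protocol that sends $q$ qubits in total, including those used to distribute entanglement in advance, therefore has tensor rank at most $2^q$.

\begin{assumption}\label{ass:id}
The map that sends $\theta$ to the list of all single-copy input states is injective on $\Theta$, and its differential is injective at every point of $\Theta$.
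\end{assumption}

This requires only the federation as a whole to identify the parameter.
An individual client may be blind to some of its components.

\subsection{The Fisher profile}
For $\rho=\sum_n\lambda_n\ket n\bra n$ and $-1<t<1$, define the Hermitian $d\times d$ matrix~\cite{Petz96,Yamagata21,YT26}
\begin{equation}
[F_\rho(t)]_{ij}=\sum_{\lambda_m+\lambda_n>0}\frac{2\bra n\partial_i\rho\ket m\bra m\partial_j\rho\ket n}{(1+t)\lambda_n+(1-t)\lambda_m}.
\label{eq:profile}
\end{equation}
We call $t\mapsto F_\rho(t)$ the \emph{profile} at $\theta$.
It is continuous in $\theta$ because the rank is constant.
The profile of a supply is $\sum_ja_jF_{\rho_j}$, and $F_k,F'_k$ denote the profiles of $\sfS_k,\sfS'_k$.
Assumption~\ref{ass:id} implies $\sum_kF_k(0)>0$.

Let $L_i$ be the symmetric logarithmic derivatives, and define the Bures metric and the mean Uhlmann curvature by $\frac14\Tr\rho L_iL_j=g^{\rm Bur}_{ij}-\frac{\ii}{2}\omega^{\rm Uhl}_{ij}$~\cite{Carollo20,Emori26}.
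Expanding \eqref{eq:profile} gives
\begin{equation}
F_\rho(t)=4g^{\rm Bur}+2\ii t\,\omega^{\rm Uhl}+O(t^2).
\label{eq:taylor}
\end{equation}

Positivity forces the kernel--kernel block of $\partial_i\rho$ to vanish, whether or not the rank is constant.
Maximizing entry by entry then gives, for $b\in\CC^d$,
\begin{equation}
b^\dagger F_\rho(t)b=\max_X\Big\{2\Re\sum_i\bar b_i\Tr X\partial_i\rho-\tfrac{1+t}2\Tr\rho X^\dagger X-\tfrac{1-t}2\Tr\rho XX^\dagger\Big\}.
\label{eq:var}
\end{equation}
By \eqref{eq:var} and the Schwarz inequality, channels do not increase the profile.
By \eqref{eq:profile}, it is additive on tensor products, and the profile of $\sum_xp(x)\ket x\bra x\otimes\tau_x$ is the classical Fisher matrix of $p$ plus the mean profile of $\tau_x$.

\subsection{Gaussian models}
A \emph{Gaussian model} is specified by a Hermitian $m\times m$ matrix $\Gamma=V+\ii\Omega\ge0$ with real part $V>0$, and by a real $d\times m$ matrix $D$.
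It has canonical variables $R=(R_1,\dots,R_m)^\top$ with $[R_a,R_b]=2\ii\Omega_{ab}$.
For $h\in\R^d$ it is in the Gaussian state $G(h)$ with mean $D^\top h$ and centred second moments $\Gamma$.
The variables in the kernel of $\Omega$ are classical.
Its profile is
\begin{equation}
F(t)=D\,\Gamma_t^{-1}D^\top,\qquad\Gamma_t=V+\ii t\Omega .
\end{equation}
Since $\Gamma_t\le2V$, we have $F(t)\ge F(0)/2$.
A classical Gaussian model has a constant real profile.
For $T>0$ we write $\mathcal N(T)$ for the classical vector with mean $h$ and covariance $T^{-1}$, whose profile is $T$.

Given a family and a point $\theta$, let $X_1,\dots,X_m$ be a basis of the Hermitian matrices with $\Tr\rho X=0$ and vanishing kernel--kernel block.
The Gaussian model of the family has $\Gamma_{ab}=\Tr\rho X_aX_b$ and $D_{ia}=\Tr X_a\partial_i\rho$.
The Gaussian model of a supply is the product of these models, with $D$ multiplied by $\sqrt{a_j}$ in the $j$th factor.
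By \eqref{eq:var}, a supply and its Gaussian model have the same profile.

\section{Proposed protocol}
The protocol first localizes $\theta$, so that each node can replace its copies by a Gaussian model.
The nodes then exchange classical Gaussian vectors that carry the transfers $T_k$.

\subsection{Local operations}
Two facts describe what a node can do alone.

\begin{lemma}[Local asymptotic normality]\label{lem:lan}
Let $\theta_M\to\theta$ in $\Theta$, and let $G$ be the Gaussian model of a supply $\sfS$ at $\theta$.
There are channels $\mathcal T_M$ and $\mathcal S_M$ such that, uniformly for $h$ in bounded sets,
\[
\big\|\mathcal T_M\big(\sfS^M(\theta_M+h/\sqrt M)\big)-G(h)\big\|_1\to0,\qquad
\big\|\mathcal S_M(G(h))-\sfS^M(\theta_M+h/\sqrt M)\big\|_1\to0 .
\]
\end{lemma}

Such channels were constructed by Kahn and Gu\c{t}\u{a}~\cite{Kahn09} for full-rank states with simple spectrum, and by Yamaguchi and Tajima~\cite{YT26} for unitary models.
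We need general families and a moving base point, and we give a proof in Appendix~\ref{app:lan}.

\begin{lemma}[Comparison of Gaussian models]\label{lem:compare}
If the profiles of $(\Gamma,D)$ and $(\Gamma',D')$ satisfy $F(t)\ge F'(t)$ for all $t\in(-1,1)$, there is a real matrix $L$ with $DL=D'$ and $L^\top\Gamma L\le\Gamma'$.
Hence $G(h)$ is converted exactly into $G'(h)$ by adjoining a centred Gaussian ancilla $R_{\rm anc}$ with second moments $\Gamma'-L^\top\Gamma L$ and keeping the variables $R'=L^\top R+R_{\rm anc}$.
\end{lemma}

This criterion is due to Yamaguchi and Tajima~\cite{YT26}, and it is related to Ameur's theorem on Hilbert couples~\cite{Ameur03}.
We include a proof that covers classical variables.
It uses the kind of minimax step that Ref.~\cite{Niu26} applies to the Holevo bound.

\begin{proof}
The inequality at $t=0$ shows that the range of $D'$ lies in that of $D$.
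For complex $L$ with $DL=D'$, and for $P_\pm\ge0$ with $\Tr(P_++P_-)=1$, put
$\Phi(L,P)=\sum_\pm\Tr P_\pm(L^\dagger\Gamma_{\pm1}L-\Gamma'_{\pm1})$.
Simultaneous diagonalization by congruence gives $P_\pm=\sum_j\frac{1\pm t_j}2y_jy_j^\dagger$, with linearly independent $y_j$ and $|t_j|\le1$.
The vectors $Ly_j$ can be chosen separately, so
\[
\inf_L\Phi(L,P)=\sum_j\Big[\inf_{Dx=D'y_j}x^\dagger\Gamma_{t_j}x-y_j^\dagger\Gamma'_{t_j}y_j\Big].
\]
For $|t|<1$,
\[
\inf_{Dx=D'y}x^\dagger\Gamma_tx=\sup_b\big[2\Re b^\dagger D'y-b^\dagger F(t)b\big]\le\sup_b\big[2\Re b^\dagger D'y-b^\dagger F'(t)b\big]\le y^\dagger\Gamma'_ty .
\]
The inequality between the two ends extends to $t=\pm1$, because $\Gamma_{\pm1}\le\frac2{1+t}\Gamma_{\pm t}$ for $0<t<1$.
Thus $\inf_L\Phi\le0$ for every $P$.
The function $\Phi$ is convex in $L$ and linear on the compact convex set of $P$, so the minimax theorem gives $\inf_L\max_P\Phi\le0$.
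The infimum is attained since $V>0$.
A minimizer satisfies $L^\dagger\Gamma_{\pm1}L\le\Gamma'_{\pm1}$.
Complex conjugation exchanges these two convex constraints, so $\Re L$ satisfies them too.
\end{proof}

\subsection{Exchange of Fisher information}
A transfer $T_k$ is in general indefinite.
A node may then need to receive information in one direction before it can give up information in another, and these dependencies can be circular.
We break the circle by cutting the inputs into small batches and paying for each batch with the proceeds of the previous one.
Linearity then allows all batches to be processed at once, as is usual for Gaussian operations~\cite{Giedke02}.

\begin{proposition}[One-round Gaussian exchange]\label{prop:exchange}
Let Gaussian models have profiles $F_k,F'_k$ that satisfy \eqref{eq:balance} and $\sum_kF_k(0)>0$.
For every $\delta>0$, one round converts independent models with profiles $(1+\delta)F_k$ exactly into independent models with profiles $F'_k$.
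\end{proposition}

\begin{proof}
Write $T_k=T_k^+-T_k^-$ with $T_k^\pm>0$, and put $S=\sum_kT_k^+=\sum_kT_k^-$.
Choose an integer $J$ with $S/J\le\frac\delta2\sum_kF_k(0)$.
Every conversion below is an instance of Lemma~\ref{lem:compare}.

Node $k$ splits its input into $J$ independent batches of profile $F_k/J$ and an independent classical seed of profile $\delta F_k(0)/2$.
This is possible because $F_k(t)\ge F_k(0)/2$.
The server converts the seeds into independent vectors $u_{k,1}\sim\mathcal N(T_k^+/J)$.

At step $j=1,\dots,J$, node $k$ converts its $j$th batch and $u_{k,j}$ into an output batch $R'_{k,j}$ of profile $F'_k/J$ and an independent vector $v_{k,j}\sim\mathcal N(T_k^-/J)$.
This is allowed by $F_k+T_k^+\ge F'_k+T_k^-$.
The vectors $v_{k,j}$ have total profile $S/J$, and the server converts them into independent vectors $u_{k,j+1}\sim\mathcal N(T_k^+/J)$.
By induction on $j$, the finished batches, the unused batches, and the current vectors $u$ are independent.
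At the end each node merges its output batches into its target.

It remains to remove the interaction.
Each step is linear and $u_{k,j}$ is classical, so
\[
R'_{k,j}=R^0_{k,j}+A_ku_{k,j},\qquad v_{k,j}=v^0_{k,j}+A'_ku_{k,j}
\]
for fixed matrices $A_k,A'_k$, where $R^0_{k,j}$ and $v^0_{k,j}$ involve only the batch and a local ancilla.
The entries of $v^0_{k,j}$ commute with each other and with $R^0_{k,j}$.
Node $k$ can therefore measure all the $v^0_{k,j}$ at the start and send them together with its seed.
The server computes the $u_{k,j}$ recursively and returns them, and node $k$ displaces $R^0_{k,j}$ by $A_ku_{k,j}$.
\end{proof}

The messages are real vectors.
They can be rounded at an arbitrarily small cost in trace norm, uniformly for bounded $h$.

\subsection{Protocol}

\begin{proposition}[Two rounds suffice]\label{prop:protocol}
Under Assumption~\ref{ass:id}, if \eqref{eq:balance} has a solution at every $\theta\in\Theta$, the conversion is achievable in two rounds.
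\end{proposition}

\begin{proof}
In the first round, node $k$ measures the part $\sfS_k^{\delta M/2}$ of its input, one copy at a time, with fixed informationally complete measurements.
The server announces a point $\hat\theta\in\Theta$ whose outcome probabilities are closest to the observed frequencies.
By Assumption~\ref{ass:id} and compactness, $\theta$ is a Lipschitz function of these probabilities.
Chebyshev's inequality gives $\Pr(|\hat\theta-\theta|>B/\sqrt M)\le C/B^2$ for large $M$, with $C$ independent of $\theta$, $B$, and $M$.

Fix $B$.
Let $e_M(\hat\theta)$ be the infimum, over one-round protocols on the remaining inputs $\sfS_k^{(1+\delta/2)M}$, of the largest error over $\theta\in\Theta$ with $|\theta-\hat\theta|\le B/\sqrt M$.
We claim that $\sup_{\hat\theta}e_M(\hat\theta)\to0$.
Otherwise there is a subsequence along which $\hat\theta_M\to\theta_*$ and $e_M(\hat\theta_M)$ stays bounded away from zero.
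Let each node apply $\mathcal T_M$ from Lemma~\ref{lem:lan}, run Proposition~\ref{prop:exchange} for the models at $\theta_*$, and apply $\mathcal S_M$ for its target.
This takes one round and its error tends to zero, which is a contradiction.

In the second round the nodes run a nearly optimal protocol for $\hat\theta$.
The total error is at most $2C/B^2+o(1)$, and we let $B$ grow slowly with $M$.
\end{proof}

\section{Optimality analysis}

\begin{theorem}[Conversion with classical communication]\label{thm:main}
Under Assumption~\ref{ass:id}, the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] The conversion is achievable in two rounds of classical communication.
\item[\textup{(b)}] The conversion is achievable by separable channels.
\item[\textup{(c)}] At every $\theta\in\Theta$ there are real symmetric matrices $T_0,\dots,T_K$ that satisfy \eqref{eq:balance}.
\end{enumerate}
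\end{theorem}

Proposition~\ref{prop:protocol} is the implication from (c) to (a), and (a) implies (b).
The implication from (b) to (c) is proved in Appendix~\ref{app:sep}, where the transfers are read off from an arbitrary protocol.
The Fisher information of the transcript splits into contributions $I_k$ from the nodes, because the inputs are independent.
The nodes draw disjoint shares $C_k$ of it, because the targets are independent.
The transfer is $C_k-I_k$.

\begin{theorem}[Dichotomy for quantum communication]\label{thm:qubits}
Let Assumption~\ref{ass:id} hold, and let classical communication be free.
\begin{enumerate}
\item[\textup{(i)}] Suppose that all input families have full rank.
If for every $\delta>0$ Eq.~\eqref{eq:achievable} holds for channels whose tensor rank is bounded in $M$, then condition \textup{(c)} holds.
In particular, a conversion that is achievable with a bounded number of qubits is achievable with none.
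\item[\textup{(ii)}] Let $q_M\to\infty$ be any sequence.
The conversion is achievable with at most $q_M$ transmitted qubits if and only if
\begin{equation}
\sum_kF_k(t)\ge\sum_kF'_k(t)\qquad\text{for all $\theta\in\Theta$ and $t\in(-1,1)$}.
\label{eq:central}
\end{equation}
This condition is necessary even for unrestricted channels.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix~\ref{app:rank}.
The necessity of \eqref{eq:central} is Theorem~\ref{thm:main} for a single node that holds all the supplies.
For sufficiency, repeat the proof of Proposition~\ref{prop:protocol}, with $e_M$ defined by protocols that send at most $q_M$ qubits.
In place of Proposition~\ref{prop:exchange}, the clients send their Gaussian systems to the server, which applies Lemma~\ref{lem:compare} and returns the outputs.
The input and output states with $|h|\le B$ form compact sets in trace norm.
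For any $\veps>0$, the quantum modes can therefore be truncated to a dimension independent of $M$ at the cost of an error $\veps$.
The truncated protocol sends at most $q_M$ qubits once $M$ is large, so again $e_M(\hat\theta_M)\to0$.
\end{proof}

Part (i) concerns vanishing error.
It does not prevent a fixed number of qubits from reducing an error that stays positive.

We next specialize to estimation.
Let the clients have empty targets.
Let the server have an empty input and a classical target, that is, a supply of diagonal families with total Fisher matrix $\Lambda(\theta)$.

\begin{corollary}[Achievable precision]\label{cor:precision}
Under Assumption~\ref{ass:id}, this target is achievable with classical communication if and only if, at each $\theta$, there are real symmetric matrices $\Lambda_k$ with
\begin{equation}
\Lambda\le\sum_{k=1}^K\Lambda_k,\qquad 0\le\Lambda_k\le F_k(t)\quad\text{for all $t\in(-1,1)$}.
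\label{eq:precision}
\end{equation}
\end{corollary}

\begin{proof}
This is Theorem~\ref{thm:main} with $\Lambda_k=-T_k$.
The matrices can be taken positive semidefinite, because $C_k=0$ in Appendix~\ref{app:sep} for a node with an empty target.
\end{proof}

By Lemma~\ref{lem:compare}, client $k$ can extract from its Gaussian model a classical vector with mean $\Lambda_kh$ and covariance $\Lambda_k$.
The server adds these vectors and multiplies by $(\sum_k\Lambda_k)^{-1}$, when this inverse exists.
The precision-weighted rule of Ref.~\cite{Emori26} thus attains the whole region, once each client chooses its precision from the set in \eqref{eq:precision}.
Since $\Lambda_k=F_k(0)/2$ is always allowed, quantum links improve the precision by at most a factor of two.

\begin{corollary}[Reversibility]\label{cor:rev}
Two federations that satisfy Assumption~\ref{ass:id} can be converted into each other with classical communication if and only if, at each $\theta$, the differences $F'_k(t)-F_k(t)$ do not depend on $t$ and sum to zero.
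\end{corollary}

\begin{proof}
Let $T_k$ and $T'_k$ be the transfers in the two directions.
Then $-T'_k\le F'_k(t)-F_k(t)\le T_k$.
The matrices $T_k+T'_k$ are positive semidefinite and sum to zero, so they vanish.
Conversely, constant differences are real because $F_k(0)$ and $F'_k(0)$ are real, and they serve as transfers.
\end{proof}

By \eqref{eq:taylor}, a reversible conversion can redistribute the Bures metric among the nodes, and it conserves the mean Uhlmann curvature of each node separately.

\section{Rates under global depolarizing noise}
Let $\psi(\theta)$ be a pure family in dimension $N$ that is injective with injective differential, and let its quantum geometric tensor be $g-\frac\ii2\omega$.
For $0\le p<1$ put $\rho_p=(1-p)\ket\psi\bra\psi+p\openone/N$.
The derivatives of $\rho_p$ connect the eigenvalue $1-p+p/N$ only with the eigenvalue $p/N$, and \eqref{eq:profile} gives
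\begin{equation}
F_{\rho_p}(t)=\kappa\,\frac{4g+2\ii\beta t\,\omega}{1-\beta^2t^2},\qquad
\kappa=\frac{(1-p)^2}{1-p+2p/N},\qquad\beta=\frac{1-p}{1-p+2p/N}.
\end{equation}
Here $\kappa$ is the attenuation factor used in Ref.~\cite{Emori26}.
Define
\begin{equation}
\chi=\max_{\theta\in\Theta}\tfrac12\big\|g^{-1/2}\omega g^{-1/2}\big\|\in[0,1],\qquad
\varphi_p(t)=\kappa\,\frac{1+\chi\beta t}{1-\beta^2t^2}.
\end{equation}

\begin{corollary}\label{cor:depol}
Let node $k$ have input $\rho_{p_k}$ at rate $a_k\ge0$ and target $\rho_{p'_k}$ at rate $a'_k\ge0$, where some $a_k$ is positive.
The conversion is achievable with classical communication if and only if
\begin{equation}
\sum_k\ \inf_{|t|<1}\big[a_k\varphi_{p_k}(t)-a'_k\varphi_{p'_k}(t)\big]\ge0 .
\label{eq:depol}
\end{equation}
With a diverging number of qubits, the criterion is the same with the sum and the infimum exchanged.
\end{corollary}

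\begin{proof}
At a given $\theta$ choose coordinates with $4g=\openone$.
The Hermitian matrix $E=2\ii\omega$ has a spectrum that is symmetric about zero and lies in $[-\chi,\chi]$.
We have $F_k(t)-F'_k(t)=f_k(t,E)$, where $f_k(t,x)$ is affine in $x$ and $f_k(t,-x)=f_k(-t,x)$.
Hence $F_k(t)-F'_k(t)\ge\inf_{t'}f_k(t',\chi)\,\openone$, and \eqref{eq:depol} provides transfers that are multiples of the identity.
Conversely, choose a point at which the maximum $\chi$ is attained.
Evaluating \eqref{eq:balance} on an eigenvector of $E$ with eigenvalue $\chi$ and summing over $k$ gives \eqref{eq:depol}.
The same argument applies to \eqref{eq:central}.
\end{proof}

For a chart of all pure states, $\chi=1$ and $\varphi_p(t)=\kappa/(1-\beta t)$.
A server with no input can then collect copies of $\rho_{p'}$ from clients with no targets at the optimal rate
\begin{equation}
a'=\frac{1-\beta'}{\kappa'}\sum_k\frac{a_k\kappa_k}{1+\beta_k}.
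\end{equation}
For one client and $N=2$ this is the measure-and-prepare rate of Kazi and Marvian~\cite{Kazi26}.
If all noise levels equal $p>0$, the server recovers a fraction $p/[N(1-p)+p]$ of the copies, which is $1/65$ for six qubits at $p=1/2$.
By Theorem~\ref{thm:qubits}, the fraction is still $1/65$ with any fixed number of transmitted qubits, and it is $1$ with $\log\log M$ of them.

Classical links can also be as good as quantum links.
Keep $\chi=1$, let the clients hold $\rho_p$ at total rate $a$, and let the server hold noiseless copies at rate $a_0$ and have target $\rho_p$.
The optimal rate with quantum links is $a+a_0(1+\beta)/(2\kappa)$.
Substitution in \eqref{eq:depol} shows that classical links reach it exactly when $a_0\ge4\beta\kappa a/(1-\beta^2)$.

\section{Conclusion and outlook}
We have shown that the Fisher profiles of its nodes determine what a federation can do with its states.
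A classical link moves a constant real matrix from one profile to another, and two rounds suffice to carry out any set of such transfers.
For full-rank inputs, a bounded amount of quantum communication leaves the rates unchanged, and an unbounded amount allows the profiles to be pooled.

Several questions remain.
We do not know whether Theorem~\ref{thm:qubits}(i) holds for rank-deficient inputs, because its proof needs every input mode to have positive thermal occupation.
The arguments are asymptotic, and they give neither the error at finite $M$ nor the number of qubits needed for a given error.
Finally, the protocol uses collective operations within each client, and the rates for clients without quantum memory are not determined here.

\appendix

\section{Proof of Lemma~\ref{lem:lan}}\label{app:lan}
It suffices to treat one family, with $n=n_M\to\infty$ copies at the point $\theta_M+h/\sqrt n$.
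On bounded sets, both these states and $G(h)$ are Lipschitz in $h$ in trace norm, uniformly in $M$, as the purifications below show.
Rescaling $h$ by $\sqrt{n/M}\to\sqrt a$ is therefore harmless, and pointwise asymptotic bounds hold uniformly on bounded sets.
By a diagonal argument, it is enough to fix $B$ and $\veps$ and to reach asymptotic error $O(\sqrt\veps)$ for each $|h|\le B$.

\paragraph{Step 1 (purification).}
Regard $\Psi=\sqrt\rho$ as a unit vector in the Hilbert--Schmidt space $\mathcal H\otimes\bar{\mathcal H}$.
It is smooth in $\theta$ because the rank is constant, and $\langle\Psi|\partial_i\Psi\rangle=0$ everywhere.
Put $\Psi_M(h)=\Psi(\theta_M+h/\sqrt n)^{\otimes n}$.
At the limit point $\theta$, let $\mathcal K$ be the space of matrices that are orthogonal to $\Psi$ and have vanishing kernel--kernel block.
It has complex dimension $m$ and contains $Z_h=\sum_ih_i\partial_i\Psi$.
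Let $\ket{Z_h}$ be the coherent state in the Fock space $\mathcal F$ over $\mathcal K$.

For a Hermitian operator $X$ on $\mathcal H\otimes\bar{\mathcal H}$ with $X\Psi\in\mathcal K$, put
\[
W(X)=e^{\ii[a^\dagger(X\Psi)+a(X\Psi)]},\qquad W_M(X)=\big(e^{\ii(X-\langle X\rangle_M)/\sqrt n}\big)^{\otimes n},
\]
where $\langle X\rangle_M$ is the mean in $\Psi(\theta_M)$.
For any such operators $X^{(1)},\dots,X^{(l)}$,
\begin{equation}
\bra{\Psi_M(h')}W_M(X^{(1)})\cdots W_M(X^{(l)})\ket{\Psi_M(h)}\to\bra{Z_{h'}}W(X^{(1)})\cdots W(X^{(l)})\ket{Z_h}.
\label{eq:clt}
\end{equation}
Indeed, Taylor expansion shows that the left side is $(1+\gamma/n+o(1/n))^n$, and the right side is $e^\gamma$, where $Y_j=X^{(j)}\Psi$ and
\[
\gamma=-\tfrac12\|Z_h-Z_{h'}\|^2+\ii\sum_j\big(\langle Z_{h'},Y_j\rangle+\langle Y_j,Z_h\rangle\big)-\tfrac12\sum_j\|Y_j\|^2-\sum_{j<j'}\langle Y_j,Y_{j'}\rangle .
\]

\paragraph{Step 2 (the two algebras).}
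The real spans of the vectors $X_a\Psi$ and of the vectors $\Psi X_a$ each have dimension $m$, and inner products between the two spans are real.
They are therefore symplectic complements in $\mathcal K$.
By the Stone--von Neumann theorem, $\mathcal F\simeq L^2(\R^e)\otimes L^2(\R^e)\otimes L^2(\R^c)$ with $2e+c=m$, in such a way that the Weyl operators of left multiplications generate
\[
\mathcal A=\mathcal B(L^2(\R^e))\otimes\openone\otimes L^\infty(\R^c),
\]
and those of right multiplications generate its commutant $\mathcal A'$.
All the $W(X)$ together generate $\mathcal B(\mathcal F)$.
The restriction of $\ket{Z_h}$ to $\mathcal A$ is $G(h)$, since $\langle X_a\Psi,X_b\Psi\rangle=\Gamma_{ab}$ and $2\Re\langle X_a\Psi,Z_h\rangle=(D^\top h)_a$.

Let $\mathcal C$ be one of these three algebras and let $\mathcal L$ be an auxiliary Hilbert space.
By Kaplansky's density theorem~\cite{Takesaki}, every unitary in $\mathcal C\bar\otimes\mathcal B(\mathcal L)$ is a strong limit of unitaries $e^{\ii P}$, where $P=\sum_jW(X^{(j)})\otimes E_j+\text{h.c.}$ is a finite sum over the Weyl generators of $\mathcal C$.
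Define $P_M$ by replacing $W$ with $W_M$.
The norms of $P_M$ are bounded.
Expanding in power series therefore extends \eqref{eq:clt} to products of operators $e^{\pm\ii P_M}$ and fixed bounded operators on $\mathcal L$.
If $\mathcal C=\mathcal A$, then $P_M$ does not act on $\bar{\mathcal H}^{\otimes n}$.
If $\mathcal C=\mathcal A'$, it does not act on $\mathcal H^{\otimes n}$.

\paragraph{Step 3 (from copies to the Gaussian model).}
Partition $\R^c$ into finitely many small cubes and a remainder, which we assign to one of the cubes.
Choose the partition so that, for $|h|\le B$, replacing the classical variable by a uniform point of its cube changes $G(h)$ by at most $\veps$.
There is a unitary in $\mathcal A\bar\otimes\mathcal B(\mathcal L)$ that swaps the first factor of $\mathcal F$ into $\mathcal L$ and writes the label of the cube into $\mathcal L$.
Approximate it within $\veps$ by $e^{\ii P}$ on the compact set of vectors $\ket{Z_h}\ket0$ with $|h|\le B$.

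The channel $\mathcal T_M$ applies $e^{\ii P_M}$, discards the copies, reads the label, and draws a uniform point of that cube.
By Step 2, the state of $\mathcal L$ converges weakly to its Fock-space counterpart.
Weak convergence of density operators to a density operator implies convergence in trace norm, so the asymptotic error is $O(\veps)$.

\paragraph{Step 4 (from the Gaussian model to copies).}
Now take $\mathcal L\simeq\mathcal F$.
Given $G(h)$, place its quantum modes in the first factor of $\mathcal L$, a fixed state in the second, and the normalized indicator of the observed cube in the third.
The restriction of the resulting state to the copy of $\mathcal A$ is within $\veps$ of $G(h)$.
Let $\ket{\phi_h}\in\mathcal L\otimes\mathcal L'$ purify this state.
Choose $e^{\ii P}$, with $\mathcal C=\mathcal B(\mathcal F)$, that approximates the swap of $\mathcal F$ and $\mathcal L$ within $\veps$ on all $\ket{Z_0}\ket{\phi_h}$ with $|h|\le B$.
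The channel $\mathcal S_M$ prepares $\Psi_M(0)$, applies $e^{\ii P_M}$, and keeps $\mathcal H^{\otimes n}$.

Fix $h$.
The vectors $e^{\ii P}\ket{Z_0}\ket{\phi_h}$ and $\ket{Z_h}\ket{\phi_h}$ induce states on $\mathcal A$ at distance $O(\veps)$.
The Uhlmann--Alberti theorem~\cite{Uhlmann76,Alberti83} states that the fidelity of two vector states on a von Neumann algebra is the supremum of their overlaps under unitaries of the commutant.
Hence there is $e^{\ii P'}$, built from $\mathcal A'$ and $\mathcal B(\mathcal L\otimes\mathcal L')$, that brings the first vector within $O(\sqrt\veps)$ of the second.
By Step 2, $e^{\ii P'_M}e^{\ii P_M}\ket{\Psi_M(0)}\ket{\phi_h}$ is asymptotically within $O(\sqrt\veps)$ of $\ket{\Psi_M(h)}\ket{\phi_h}$.
Since $P'_M$ does not act on $\mathcal H^{\otimes n}$, the output of $\mathcal S_M$ has asymptotic error $O(\sqrt\veps)$. \hfill$\square$

\section{Proof of the converse in Theorem~\ref{thm:main}}\label{app:sep}
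Any solution of \eqref{eq:balance} satisfies $-F_k(0)\le T_k\le\sum_lF_l(0)$.
By compactness and the continuity of the profiles, it suffices to prove (c) at an interior point $\theta$.
Fix $\delta>0$ and separable channels that satisfy \eqref{eq:achievable}.
Let $\varrho_k(h)$ and $\sigma_k(h)$ be the input and the target of node $k$ at $\theta+h/\sqrt M$.
Let $\varrho$ and $\sigma$ be their tensor products, and put $\tilde\sigma=\mathcal E_M(\varrho)$.
Derivatives are now taken in $h$, and quantities without an argument are evaluated at $h=0$.
The profile of $\varrho_k$ is at most $(1+\delta)F_k$.

\paragraph{Step 1 (convergence of derivatives).}
The product purifications of Appendix~\ref{app:lan} have first and second derivatives bounded uniformly in $M$ for $|h|\le1$.
This holds because terms with $\partial_i\Psi$ on different sets of sites are orthogonal.
Hence $\|\partial_i^2(\tilde\sigma-\sigma)(h)\|_1\le C$ for $|h|\le1$.
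If $\veps_M$ is the error in \eqref{eq:achievable}, Taylor's formula gives $\|\partial_i(\tilde\sigma-\sigma)\|_1\le2\veps_M/u+Cu$ for $0<u\le1$.
Thus $\|\partial_i(\tilde\sigma-\sigma)\|_1\to0$.

\paragraph{Step 2 (bounded observables).}
Let $(\Gamma'_k,D'_k)$ be the Gaussian model of $\sfS'_k$.
For each of its basis matrices $X_a$, let $\hat X_a$ be the sum of $X_a$ over the $n$ copies of the corresponding family, divided by $\sqrt n$.
In the state $\sigma_k$ these observables have mean zero, second moments $\Gamma'_k$, and bounded fourth moments.
The derivatives of their means tend to $D'_k$.

Clip the spectrum of each $\hat X_a$ at $\pm L$ and subtract the mean in $\sigma_k$.
This gives a vector $Y_k$ of observables of norm at most $2L$, with $\Tr\sigma_k(\hat X_a-Y_{ka})^2\le C/L^2$.
Put
\[
\tilde\Gamma_k=\Tr\tilde\sigma\,Y_kY_k^\top,\qquad[\tilde D_k]_{ia}=\Tr Y_{ka}\partial_i\tilde\sigma .
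\]
For Hermitian $X$, Eq.~\eqref{eq:var} gives $|\Tr X\partial_i\sigma_k|^2\le[F'_k(0)]_{ii}\Tr\sigma_kX^2$.
Together with the Cauchy--Schwarz inequality and Step 1, this yields
\begin{equation}
\limsup_{M\to\infty}\big(\|\tilde\Gamma_k-\Gamma'_k\|+\|\tilde D_k-D'_k\|\big)\le C/L,\qquad
\Tr\tilde\sigma\,Y_kY_l^\top\to0\quad(k\ne l).
\label{eq:moments}
\end{equation}
The second statement uses that $\sigma$ is a product state.

\paragraph{Step 3 (information contributed by each node).}
Write the Kraus operators of $\mathcal E_M$ as $\bigotimes_kA_{kx}$, where $x$ ranges over a finite set by Carath\'eodory's theorem.
The outcome $x$ has probability $p(x)=\prod_kp_k(x)$, with $p_k(x)=\Tr A_{kx}\varrho_kA_{kx}^\dagger$, and it leaves a product state $\bigotimes_k\tau_{kx}$.
An outcome with $p(x)=0$ contributes to neither $\tilde\sigma$ nor its first derivatives, by positivity, and we omit it.
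Let $\Ex$ be the mean under $p$, and put
\[
\ell_k=\nabla\log p_k,\qquad\ell=\sum_k\ell_k,\qquad I_k=\Ex\,\ell_k\ell_k^\top .
\]
For $k\ne l$, trace preservation gives
\[
\Ex\,\ell_{ki}\ell_{lj}=\Tr\mathcal E_M\Big(\partial_i\varrho_k\otimes\partial_j\varrho_l\otimes\bigotimes_{k'\ne k,l}\varrho_{k'}\Big)=0 .
\]
Hence $\Ex\,\ell\ell^\top=\sum_kI_k$.

Now fix the other inputs at $h=0$, and keep $x$ and the output of node $k$.
This is a channel applied to $\varrho_k(h)$, so monotonicity of the profile gives
\begin{equation}
I_k+\Ex F_{\tau_{kx}}(t)\le(1+\delta)F_k(t).
\label{eq:give}
\end{equation}

\paragraph{Step 4 (information drawn by each node).}
Let $\mu_k(x)=\Tr\tau_{kx}Y_k$.
For $\eta>0$ put
\[
H_k=\Ex\,\mu_k\mu_k^\top,\qquad E_k=\Ex\,\ell\mu_k^\top,\qquad C_k=E_k(H_k+\eta\openone)^{-1}E_k^\top .
\]
The conditional states are products, so $\Ex\,\mu_k\mu_l^\top=\Tr\tilde\sigma Y_kY_l^\top\to0$ for $k\ne l$.
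For large $M$, the second-moment matrix of $(\mu_0,\dots,\mu_K)$ is therefore at most $\bigoplus_k(H_k+\eta\openone)$.
Insert this bound in the positive semidefinite second-moment matrix of $(\ell,\mu_0,\dots,\mu_K)$ and take the Schur complement.
The result is
\begin{equation}
\sum_kC_k\le\sum_kI_k .
\label{eq:draw}
\end{equation}

\paragraph{Step 5 (the balance).}
Let $b$ and $y$ be complex vectors.
Apply \eqref{eq:var} to $\tau_{kx}$ with $X=y^\top(Y_k-\mu_k(x))$, average over $x$, and use \eqref{eq:give}:
\[
2\Re b^\dagger(\tilde D_k-E_k)y-y^\dagger(\tilde\Gamma_{k,t}-H_k)y\le b^\dagger\big[(1+\delta)F_k(t)-I_k\big]b .
\]
Completing the square gives $2\Re b^\dagger E_ky-y^\dagger H_ky\le b^\dagger C_kb+\eta|y|^2$.
The sum of the two inequalities is
\[
2\Re b^\dagger\tilde D_ky-y^\dagger\tilde\Gamma_{k,t}y\le b^\dagger\big[(1+\delta)F_k(t)+C_k-I_k\big]b+\eta|y|^2 .
\]
The matrices $C_k-I_k$ do not depend on $t$, $b$, or $y$, and they are uniformly bounded by \eqref{eq:give} and \eqref{eq:draw}.
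Take limit points $T_k$, first as $M\to\infty$ and then as $L\to\infty$ and $\eta,\delta\to0$.
By \eqref{eq:moments}, the left side tends to $2\Re b^\dagger D'_ky-y^\dagger\Gamma'_{k,t}y$, whose maximum over $y$ is $b^\dagger F'_k(t)b$.
Thus $F'_k(t)\le F_k(t)+T_k$ and $\sum_kT_k\le0$.
Increasing $T_0$ makes the sum zero. \hfill$\square$

\section{Proof of Theorem~\ref{thm:qubits}(i)}\label{app:rank}
The conditional states are no longer products, so Appendix~\ref{app:sep} does not apply.
We use instead the Gaussian tails of the target, which constrain each Kraus operator separately.
A related rigidity was found by Shchukin and van Loock~\cite{Shchukin26}, who showed that a Gaussian channel with a nonzero entanglement-breaking branch is entanglement breaking.
Here the channels need not be Gaussian, and they are constrained only on the states of the model.
As before, it suffices to treat an interior point $\theta$.

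\paragraph{Step 1 (the dual condition).}
Put $\Delta_k=F_k-F'_k$.
A \emph{test} gives each node $k$ a finite list of pairs $(b_{ka},t_{ka})\in\CC^d\times(-1,1)$, such that $W=\Re\sum_ab_{ka}b_{ka}^\dagger$ does not depend on $k$.
We claim that \eqref{eq:balance} has a solution if every test satisfies
\begin{equation}
\sum_{k,a}b_{ka}^\dagger\Delta_k(t_{ka})b_{ka}\ge0 .
\label{eq:dual}
\end{equation}

Fix $\eta>0$ and a finite set of values of $t$ that contains $0$.
Suppose that no real symmetric $T_k$ with sum zero make all $\Delta_k(t)+T_k+\eta\openone$ positive definite on this set.
Separating an affine space from an open cone gives matrices $W_{kt}\ge0$, not all zero, with
\[
\sum_{k,t}\Tr W_{kt}\big(\Delta_k(t)+T_k+\eta\openone\big)\le0
\]
for all such $T_k$.
Then $\Re\sum_tW_{kt}$ does not depend on $k$, and the spectral decompositions of the $W_{kt}$ form a test that violates \eqref{eq:dual}.
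So solutions exist for every $\eta$ and every finite set.
The constraint at $t=0$ bounds them, and compactness proves the claim.

\paragraph{Step 2 (reduction to thermal modes).}
Fix a test and $\delta>0$, and let the channels have tensor rank at most $r$.
Compose them with the local channels of Lemma~\ref{lem:lan}.
This preserves the bound on the tensor rank.
The new channels convert Gaussian models of profiles $(1+\delta)F_k$ into models of profiles $F'_k$, with an error that vanishes uniformly for bounded $h$.

By Williamson's theorem, each model is a product of classical variables of unit variance and of displaced thermal modes.
Mode $j$ has occupation $n_j$ and an amplitude $\alpha_j(h)$ that is linear in $h$.
Extend $\alpha_j$ complex-linearly to $\CC^d$ and put $s=(1+t)/2$.
In the basis of annihilation and creation operators, the contribution of the modes to the profile is
\begin{equation}
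b^\dagger F(t)b=\sum_j\Big[\frac{|\alpha_j(b)|^2}{n_j+s}+\frac{|\alpha_j(\bar b)|^2}{n_j+1-s}\Big].
\label{eq:modes}
\end{equation}
The inputs have full rank, so $\Gamma>0$ and every input mode has $n_j>0$.

We can remove the classical variables by further local channels.
An input variable with mean $e^\top h$ is obtained by homodyne detection from a mode with occupation $n$ and amplitude $\frac12\sqrt{2n+1}\,e^\top h$.
From an output variable $v$ with mean $e^\top h$, prepare the coherent state of amplitude $\sqrt{n/2}\,(v+\ii v')$, where $v'$ is a fresh standard normal variable.
This gives a mode with occupation $n$ and amplitude $\sqrt{n/2}\,e^\top h$.
In both cases \eqref{eq:modes} tends to $|e^\top b|^2$ as $n\to\infty$.

It therefore suffices to prove \eqref{eq:dual} for the profiles of models that consist only of modes, and then to let $n\to\infty$ and $\delta\to0$.
From now on, $G$ and $G'$ are the products of these input and output models over the nodes, and $\mathcal E_M(G(h))\to G'(h)$.
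Primes mark the output modes.

\paragraph{Step 3 (selection of one Kraus operator).}
For a Kraus operator $A$ and coherent states $\ket w$ and $\ket{\bar z}$, put
\[
f_A(\zeta)=e^{(|w|^2+|z|^2)/2}\bra{\bar z}A\ket w,\qquad\zeta=(w,z).
\]
This function is entire.
It is a sum of at most $r$ products of functions of the local variables $\zeta_k=(w_k,z_k)$.
Define
\[
E(h,w)=\sum_j\frac{|w_j-\alpha_j(h)|^2}{n_j},\qquad E'(h,z)=\sum_j\frac{|\bar z_j-\alpha'_j(h)|^2}{n'_j+1}.
\]
Then $G(h)\propto\int e^{-E(h,w)}\ket w\bra w\,dw$ and $\bra{\bar z}G'(h)\ket{\bar z}\propto e^{-E'(h,z)}$.
For $0<\eta<1$ define the real quadratic forms
\begin{equation}
q_0(\zeta)=(1+\eta)|\zeta|^2,\qquad q_1(h,\zeta)=|\zeta|^2+E(h,w)-(1-\eta)E'(h,z)+\eta|h|^2 .
\end{equation}

There are constants $C,c_0,B_0>0$ such that, for every $B$ and all sufficiently large $M$,
\begin{equation}
\sum_A\int|f_A|^2e^{-q_0}d\zeta\le C,\qquad
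\sum_A\int_{|h|,|z|\le B}|f_A|^2e^{-q_1}dh\,d\zeta\le C,\qquad
\sum_A\int_{|\zeta|\le B_0}|f_A|^2d\zeta\ge c_0 .
\label{eq:three}
\end{equation}
The first bound holds because $\sum_A\int|\bra{\bar z}A\ket w|^2dz$ is a constant, by trace preservation.
The second sum is proportional to
\[
\int_{|h|,|z|\le B}e^{-\eta|h|^2+(1-\eta)E'}\bra{\bar z}\mathcal E_M(G(h))\ket{\bar z}\,dh\,dz ,
\]
whose integrand converges uniformly on this region to a multiple of the integrable function $e^{-\eta|h|^2-\eta E'}$.
For the third bound, note that $\sum_A|f_A|^2e^{-|\zeta|^2-E(0,w)}$ is a fixed multiple of a probability density.
Its $w$ marginal is fixed and its $z$ marginal converges, so a fixed ball carries at least half of its mass.

By \eqref{eq:three}, for every $B$ some $f_A$ can be rescaled so that its third integral is $1$ and its first two integrals are at most $2C/c_0$.
The first integral bounds these functions locally uniformly.
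By Montel's theorem and Fatou's lemma, a subsequence converges as $B\to\infty$ to an entire function $f\not\equiv0$ with
\begin{equation}
\int|f|^2e^{-q_0}d\zeta<\infty,\qquad\int|f|^2e^{-q_1}dh\,d\zeta<\infty .
\label{eq:finite}
\end{equation}
As a kernel between $\zeta_k$ and the remaining variables, $f$ has rank at most $r$, because its minors of order $r+1$ are limits of zero.
This holds for every $k$, so $f$ is a finite sum of products of entire functions of the $\zeta_k$.

\paragraph{Step 4 (from finite rank to a product).}
Say that an entire function $g$ has \emph{weight} $\nu>0$ if there is a constant $C$ such that
\begin{equation}
\log|g(\zeta)|^2\le\nu\min\{q_0(\zeta),q_1(h,\zeta)\}+C(1+|h|+|\zeta|)\qquad\text{for all $h$ and $\zeta$}.
\label{eq:weight}
\end{equation}
On a unit ball around $(h,\zeta)$, a quadratic form varies by $O(1+|h|+|\zeta|)$.
Hence \eqref{eq:finite} and the mean-value inequality show that $f$ has weight $1$.
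For the same reason, translations preserve the weight, and so do derivatives, by Cauchy's estimates.
Sums of functions of equal weight have that weight, and weights add under multiplication.

Suppose that a nonzero function of weight $\nu$ has the form
\[
g=g_0(\zeta_0)\cdots g_{k-1}(\zeta_{k-1})\sum_{j=1}^e\phi_j(\zeta_k)\psi_j(\zeta_{>k}),
\]
where each $\psi_j$ is a finite sum of products and $e$ is minimal.
The function $f$ has this form with $k=0$.
By minimality the $\phi_j$ are linearly independent, and so are the $\psi_j$.
Their matrices of Taylor coefficients have rank $e$.
We can thus choose multi-indices $\gamma_i$ and $\gamma'_l$ such that $\det[\partial^{\gamma_i}\phi_j]$ and $\det[\partial^{\gamma'_l}\psi_j]$ are nonzero at the origin.
Then
\[
\det\big[\partial_{\zeta_k}^{\gamma_i}\partial_{\zeta_{>k}}^{\gamma'_l}g\big]_{i,l=1}^e=(g_0\cdots g_{k-1})^e\,\det[\partial^{\gamma_i}\phi_j]\,\det[\partial^{\gamma'_l}\psi_j].
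\]
The left side has weight $e\nu$.
The right side is nonzero and has the same form as $g$, with $k+1$ in place of $k$.

By induction we obtain a nonzero product $g=\prod_kg_k(\zeta_k)$ of some weight $\nu$.
After a translation, $g(0)\ne0$.
Put
\[
u(\zeta)=\nu^{-1}\log|g(\zeta)|^2=\sum_ku_k(\zeta_k).
\]
Each $u_k$ is plurisubharmonic and finite at the origin.

\paragraph{Step 5 (the minimum principle).}
For each $k$, let $(\xi_{ka})_a$ be independent circular complex Gaussian variables of unit variance.
The real vector $\sum_a(b_{ka}\xi_{ka}+\bar b_{ka}\bar\xi_{ka})$ is centred Gaussian with covariance $2W$, which is the same for all $k$.
We can therefore couple the variables of different nodes so that these vectors all equal one random vector $h$.

Let $x_{ka}$ and $y_{ka}$ be fixed vectors in the space of $\zeta_k$, to be chosen in Step 6.
For $c\in\CC$ and complex $\tau=(\tau_{ka})$, put
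\[
\zeta_k(c,\tau)=\sum_a\big(e^{\tau_{ka}}x_{ka}\xi_{ka}+c\,e^{-\tau_{ka}}y_{ka}\bar\xi_{ka}\big),\qquad U(c,\tau)=\Ex\,u(\zeta(c,\tau)).
\]
At $c=0$ each $\zeta_k$ is circularly symmetric, so the mean-value inequality gives $U(0,\tau)\ge u(0)>-\infty$.
The function $U$ is plurisubharmonic, since it is a mean of plurisubharmonic functions that have an integrable upper bound on compact sets by \eqref{eq:weight}.
Moreover, $U$ does not depend on $\Im\tau$.
Indeed, $U=\sum_k\Ex\,u_k(\zeta_k)$ involves only the law of each node's variables, and that law is invariant under $\xi_{ka}\mapsto e^{\ii\Im\tau_{ka}}\xi_{ka}$.
This is where the product form of $g$ is needed.

Kiselman's minimum principle~\cite{Kiselman78} states that if $U(c,\tau)$ is plurisubharmonic on $\CC\times\CC^n$ and independent of $\Im\tau$, then $v(c)=\inf_\tau U(c,\tau)$ is subharmonic or identically $-\infty$.
Here $v(0)\ge u(0)$, so $v$ is subharmonic.

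Put $s_{ka}=(1+t_{ka})/2$, define the real vector $\tau^*$ by $e^{2\tau^*_{ka}}=(1-s_{ka})/s_{ka}$, and let
\[
Q_+=\Ex\,q_1\big(h,\zeta(1,0)\big),\qquad Q_-=\Ex\,q_0\big(\zeta(-1,\tau^*)\big).
\]
For $\lambda>0$, multiplying $c$ by $\lambda$ and adding $\frac12\log\lambda$ to every $\tau_{ka}$ multiplies $\zeta$ by $\sqrt\lambda$.
Applying \eqref{eq:weight} with $\sqrt\lambda\,h$ in place of $h$ gives
\[
v(\pm\lambda)\le\lambda Q_\pm+C(1+\sqrt\lambda)\quad(\lambda>0),\qquad v(c)\le C(1+|c|)\quad(c\in\CC).
\]

We claim that
\begin{equation}
Q_++Q_-\ge0 .
\label{eq:PL}
\end{equation}
Otherwise $v_1(c)=v(c)-\frac12(Q_+-Q_-)\Re c$ satisfies $v_1(\lambda)\le C-\veps|\lambda|$ on the real axis, for some $\veps>0$.
For large $C'$, the function $v_1-C'\Im c$ is bounded above on the real axis and on the positive imaginary axis.
It grows at most linearly, so the Phragm\'en--Lindel\"of principle in the two quadrants bounds it above in the upper half-plane.
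It is then at most the Poisson integral of $C-\veps|\lambda|$, which is $-\infty$.
A subharmonic function that is finite at one point cannot equal $-\infty$ on an open set, and \eqref{eq:PL} follows.

\paragraph{Step 6 (evaluation).}
The numbers $Q_\pm$ do not involve $g$ and are continuous in $\eta$, so \eqref{eq:PL} also holds at $\eta=0$.
At $\eta=0$ the forms $q_0$ and $q_1$ are sums over the nodes.
In the term of node $k$, write $\alpha_j(h)=\sum_a[\alpha_j(b_{ka})\xi_{ka}+\alpha_j(\bar b_{ka})\bar\xi_{ka}]$, and similarly for $\alpha'_j$.
For fixed $k$ the variables $\xi_{ka},\bar\xi_{ka}$ are orthonormal.
Hence $Q_++Q_-$ is a sum over $k$, over $a$, and over the modes of node $k$.

Drop these indices, and let $x$ and $y$ be the components of $x_{ka}$ and $y_{ka}$ for one mode.
An input mode contributes
\[
\frac{|x|^2}{s}+\frac{|x-\alpha(b)|^2}{n}+\frac{|y|^2}{1-s}+\frac{|y-\alpha(\bar b)|^2}{n},
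\]
and an output mode contributes
\[
\frac{|x|^2}{s}-\frac{|\bar x-\alpha'(\bar b)|^2}{n'+1}+\frac{|y|^2}{1-s}-\frac{|\bar y-\alpha'(b)|^2}{n'+1}.
\]
For real $\mu\ne0,-s$, the expression $|x|^2/s+|x-x_0|^2/\mu$ equals $|x_0|^2/(s+\mu)$ at $x=sx_0/(s+\mu)$.
Choosing every component in this way turns the two contributions into
\[
\frac{|\alpha(b)|^2}{n+s}+\frac{|\alpha(\bar b)|^2}{n+1-s}\qquad\text{and}\qquad-\frac{|\alpha'(b)|^2}{n'+s}-\frac{|\alpha'(\bar b)|^2}{n'+1-s}.
\]
By \eqref{eq:modes}, inequality \eqref{eq:PL} is now exactly \eqref{eq:dual} for the models of Step 2.
Steps 2 and 1 then give condition (c). \hfill$\square$

\end{document}
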